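# A Short Proof of Class Dominance for Sparse Representation Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Shen, Chen and Priebe on the sparse representation classifier (SRC) states that if a principal angle condition holds with probability $q$, then the correct class dominates the $\ell_1$ representation with asymptotic probability at least $q$. We derive it from one chain of inequalities and the convergence of the nearest neighbor. The argument treats all sparsity levels at once and never follows the homotopy path. It also bounds the classification error for any number of classes, with no sign assumption. The theorem could alternatively be read as a statement about least squares refitting on the columns selected by the homotopy, and we show by an explicit example that this reading is false.

*Keywords:* sparse representation classification, $\ell_1$ minimization, class dominance, principal angle, nearest neighbor

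## 1. Introduction

The sparse representation classifier of Wright et al. [1] approximates a testing observation by a combination of training observations with small $\ell_1$ norm, and returns the class whose part of the combination fits best. Most guarantees for it assume that each class lies in or near a subspace. Shen, Chen and Priebe [2] proposed a principal angle condition on the distribution instead. Their main result [2, Theorem 3] says that under this condition the correct class asymptotically dominates the representation.

The only argument we know for that theorem is the original one. It converts dominance into a comparison of two angles by a case analysis, bounds the two angles, and argues that the homotopy never deletes its last column of the correct class. Two steps need more than the stated hypotheses. The conversion requires a residual orthogonal to the selected columns, which an $\ell_1$ minimizer generally does not have. The angle bound requires a combination of columns close to the testing observation to remain close to it, which can fail when the coefficients have mixed signs.

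Related guarantees concern other settings. The application to graphs in [3] assumes non-negative coefficients. The revised version [4] of [2] treats screening with an angle rule under a latent subspace model, and [5] studies residuals to whole class spans.

Our tools come from the subspace literature. Closest in technique is Elhamifar, Soltanolkotabi and Sastry [6], who control the wrong-class coefficients for noisy subspaces by bounding $\ell_1$ norms from above with a feasible point and from below with Hölder's inequality. The $\ell_1$ cost of an exact representation is related to the inradius and covering radius of the data in [7], [8], [9]. That $\ell_1$ minimization favors nearby observations is the theme of [10]. Convergence of the nearest neighbor goes back to Cover and Hart [11], and is also used in [4]. What we add is that the nearest neighbor forces the $\ell_1$ cost of the testing observation down to 1 for every distribution, which leaves almost no room for coefficients on distant columns at any tolerance.

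Section 2 reviews the classifier. Section 3 states a finite-sample criterion, the main theorem, and two supplements. Section 4 presents the counterexample for refitting, and Section 5 concludes. The proofs are collected in Section 6, where subsections 6.1 and 6.2 contain the entire proof of the main theorem.

## 2. Sparse Representation Review

### 2.1. The Classifier

Let $\mathcal X=[x_1,\dots,x_n]\in\mathbb R^{m\times n}$ be the training matrix, with labels $y_i\in\{1,\dots,K\}$, and let $x$ be a testing observation with label $y$. All observations have unit norm, and a prime denotes the transpose. For $\beta\in\mathbb R^n$, obtain $\beta_k$ by setting the entries outside class $k$ to zero, and put $\beta_{-k}=\beta-\beta_k$.

As defined in [2, Algorithm 1], SRC computes

$$\beta\in\arg\min_b\{\|b\|_1:\ \|x-\mathcal Xb\|_2\le\epsilon\} \tag{1}$$

and outputs $g(x)=\arg\min_k\|x-\mathcal X\beta_k\|_2$. We take $0\le\epsilon<1$, since a larger tolerance gives $\beta=0$.

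### 2.2. Homotopy and Other Subset Regression Methods

The $\ell_1$ homotopy [12] follows a minimizer of

$$\tfrac12\|x-\mathcal X\beta\|_2^2+\lambda\|\beta\|_1 \tag{2}$$

as $\lambda$ decreases, and ends at a least squares solution of minimal $\ell_1$ norm. After $s\ge1$ steps it holds a nonzero $\beta$, supported on a selected submatrix $\mathcal X_s$. This $\beta$ solves (1) with $\epsilon=\|x-\mathcal X\beta\|_2$, because a feasible vector of smaller $\ell_1$ norm would contradict its minimality. Comparison with the zero vector gives $\epsilon<1$. A statement about all solutions of (1), for all $\epsilon\in[0,1)$, therefore covers every sparsity level.

Orthogonal matching pursuit (OMP) repeatedly adds the column with the largest absolute correlation with the current least squares residual, stopping early if that residual vanishes. Marginal regression takes the $s$ columns with the largest $|x'x_i|$. Both return least squares coefficients on the selected columns.

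## 3. Main Results

### 3.1. Class Dominance in a Finite Sample

**Definition** ([2]). *Class $y$ dominates $\beta$ if $\|\mathcal X\beta_{-y}\|_2<\|\mathcal X\beta_y\|_2$.*

We need only two numbers from the sample, namely the cost of representing $x$ exactly and the largest correlation with a wrong class:

$$\gamma_n=\min\{\|b\|_1:\ \mathcal Xb=x\},\qquad \mu_n=\max_{i:\,y_i\ne y}|x'x_i|.$$

An empty minimum is $\infty$ and an empty maximum is $0$. The triangle inequality gives $\gamma_n\ge1$.

**Theorem 1.** *Suppose that*

$$2(\gamma_n-1)<1-\mu_n. \tag{3}$$

*Then for every $\epsilon\in[0,1)$ and every solution $\beta$ of (1), class $y$ dominates $\beta$ and $g(x)=y$.*

### 3.2. Consistency under the Principal Angle Condition

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent with common distribution $F_{XY}$, where $X$ is a unit vector in $\mathbb R^m$ and every class has positive probability. Given the first $n$ training pairs, let $P_D$ be the probability that class $Y$ dominates the representation of $X$, and let $L$ be the probability that $g(X)\ne Y$. Write $\theta(x,A)\in[0,\pi/2]$ for the angle between $x$ and the column span of $A$.

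**Definition** ([2]). *A pair $(x,y)$ satisfies the principal angle condition at level $s$ if, for some $c=c_{xy}\in[0,\pi/2)$,*

*(a) $\theta(x,X_1)\le c$ almost surely given $Y_1=y$, and*

*(b) $\theta(x,[X_1,\dots,X_s])>c$ almost surely given $Y_1,\dots,Y_s\ne y$.*

**Theorem 2.** *Fix $s\ge1$, and let $q$ be the probability that $(X,Y)$ satisfies the principal angle condition at level $s$. Let $\beta$ be given by $\ell_1$ minimization at sparsity level $s$, or more generally by (1) with any tolerance in $[0,1)$, which may depend on $n$ and on the data. Then almost surely*

$$\liminf_{n\to\infty}P_D\ge q,\qquad \limsup_{n\to\infty}L\le1-q.$$

*The same bounds hold for the unconditional probabilities $E[P_D]$ and $E[L]$.*

The first bound is [2, Theorem 3]. The second is the error bound of [2, Corollary 2], obtained here for (1) without assuming two classes or non-negativity. The proof uses (b) only for single columns, and uses (a) only when $c=0$.

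### 3.3. Least Squares Coefficients

The next two supplements are not needed for Theorem 2. The first recovers the assertions of [2, Corollary 3] on OMP and marginal regression, with no rank assumption.

**Corollary 1.** *The conclusions of Theorem 2 hold for OMP and for marginal regression at any fixed $s\ge1$.*

By the *refit* of $\beta$ we mean a least squares regression vector of $x$ on the columns selected by $\ell_1$ minimization. When $\epsilon=0$ and these columns are independent, the refit is $\beta$ itself. A fixed positive tolerance is also harmless.

**Corollary 2.** *For fixed $\epsilon\in(0,1)$, the conclusions of Theorem 2 hold for the refit on the support of a solution of (1).*

## 4. A Counterexample for Refitting

Algorithm 1 of [2] defines $\beta$ by (1), but the proofs there treat it as a least squares vector on $\mathcal X_s$. This suggests a second reading of the theorem, in which one runs $s$ homotopy steps and then refits. Under that reading the statement is false.

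Let $e_1,\dots,e_6$ be the standard basis of $\mathbb R^6$, and set

$$p=\tfrac16(e_1+3e_2+4e_3+e_4),\qquad \omega(t)=e_5\cos t+e_6\sin t.$$

Define two curves of unit vectors,

$$a(t)=\tfrac12\omega(t)-p,\qquad f(\eta)=\tfrac{\cos\eta}{3}(2e_1+2e_2-e_3)+\tfrac{\sin\eta}{3}(-e_1-2e_3+2e_4).$$

With $U$ uniform on $(0,1)$, let $X=a(U/2)$ with probability $0.96$, and let $X$ equal each of $f(U^3/20)$, $e_1$, $e_2$, $e_3$ with probability $0.01$. Put $Y=2$ if $X=e_1$, and $Y=1$ otherwise.

**Proposition 1.** *For this distribution $q\ge0.96$ at every level $s$. However, the refit on the columns selected by six homotopy steps satisfies $\limsup E[P_D]\le0.04$ and $\liminf E[L]\ge0.96$.*

The sixth selected column is almost a combination of $e_1,e_2,e_3$, so least squares produces large coefficients that cancel across the two classes. The coefficients from (1) cannot behave this way, because their $\ell_1$ norm is at most $\gamma_n$.

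## 5. Conclusion

In a large sample the testing observation has an exact representation of $\ell_1$ norm barely above 1, so an $\ell_1$ minimizer can place only a vanishing fraction of its weight on columns bounded away from it in angle. This gives class dominance and correct classification along the whole solution path. The guarantee survives least squares refitting at a fixed tolerance, but can be lost by refitting after a fixed number of homotopy steps.

## 6. Proofs

### 6.1. Theorem 1

*Proof.* Put $B=\|\beta_{-y}\|_1$. If $\mathcal Xb=x$, then $(1-\epsilon)b$ is feasible in (1), so $\|\beta\|_1\le(1-\epsilon)\gamma_n$. Since $x'(x-\mathcal X\beta)\le\epsilon$,

$$1-\epsilon\ \le\ x'\mathcal X\beta\ \le\ \|\beta_y\|_1+\mu_nB\ \le\ (1-\epsilon)\gamma_n-(1-\mu_n)B. \tag{4}$$

With (3) this gives $B<(1-\epsilon)/2$, and hence

$$\|x-\mathcal X\beta\|_2+2B<1. \tag{5}$$

Any vector satisfying (5) has both required properties. Indeed, $\|\mathcal X\beta_{-y}\|_2\le B$, so (5) yields $\|x-\mathcal X\beta_y\|_2<1-B$. Thus $\|\mathcal X\beta_y\|_2>B\ge\|\mathcal X\beta_{-y}\|_2$, which is dominance. For $k\ne y$ we have $\|x-\mathcal X\beta_k\|_2\ge1-B$, so $g(x)=y$. □

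### 6.2. Theorem 2

*Proof.* Fix a pair $(x,y)$ that satisfies the principal angle condition and has $x$ in the support of $X$. Such pairs have total probability $q$. We show that almost surely (3) holds for all large $n$.

Every ball about $x$ has positive probability, so almost surely $d_n=\min_{i\le n}\|x-X_i\|_2\to0$. In particular $x$ lies in the span $W\subseteq\mathbb R^m$ of the whole training sequence. Choose a basis of $W$ from that sequence, and a constant $C$ such that the coordinates of each $w\in W$ have $\ell_1$ norm at most $C\|w\|_2$. Once the sample contains this basis, write $x=X_j+(x-X_j)$ with $X_j$ the nearest neighbor, and expand the second term in the basis. This gives

$$\gamma_n\le1+Cd_n\longrightarrow1.$$

By (b), almost surely every wrong-class column has angle greater than $c$ with $x$, so $\mu_n<\cos c$. If $c>0$, then (3) follows for large $n$. If $c=0$, then by (a) the first column of class $y$ equals $\pm x$. From then on $\gamma_n=1$ and $\mu_n<1$, so (3) holds again.

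By Fubini's theorem and Fatou's lemma, the probability of (3) given the training data almost surely has lower limit at least $q$. By Theorem 1, this probability is a lower bound for both $P_D$ and $1-L$. Fatou's lemma then gives the bounds on the expectations. □

### 6.3. Corollary 1 and Corollary 2

Fix $(x,y)$ and the training sequence as in subsection 6.2. In each case it suffices to verify (5) for all large $n$.

*Proof of Corollary 1.* Eventually there are at least $s$ columns of class $y$, and by (a) and (b) they have larger absolute correlation with $x$ than every wrong-class column. Marginal regression then has $B=0$ and residual norm at most $\sin c<1$, which gives (5).

OMP starts with a column $x_j$ of class $y$. After changing its sign if necessary, $\|x-x_j\|_2\le d_n$. Every residual $r$ lies in $W$, and expanding it in the basis gives

$$\|r\|_2^2\le C\|r\|_2\max_i|x_i'r|.$$

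As $r$ is orthogonal to the columns already selected, each new column is at distance at least $1/C$ from their span. Note that $C\ge1$. The selected Gram matrix thus has order at most $m$, determinant at least $C^{-2m}$, and eigenvalues at most $m$. Its least eigenvalue is therefore at least $(mC^2)^{-m}$.

Let $b$ be the $j$th coordinate vector of $\mathbb R^n$. Then $\mathcal X(\beta-b)$ is an orthogonal projection of $x-x_j$, so $\|\beta-b\|_1=O(d_n)$. Hence $B\to0$. The residual norm is at most $d_n$, and (5) follows. □

*Proof of Corollary 2.* We show that eventually every solution of (1) has $B=0$. Its refit then also has $B=0$, with residual norm at most $\epsilon$, and so satisfies (5).

If $c=0$, this follows from (4), since eventually $\gamma_n=1$. If $c>0$, the residual $r=x-\mathcal X\beta$ satisfies

$$\|r\|_2\le\epsilon,\qquad x'r\ge1-(1-\epsilon)\gamma_n\to\epsilon,$$

so $r\to\epsilon x$. Problem (1) is strictly feasible for large $n$, and its Lagrange conditions say that every column in the support of $\beta$ maximizes $|x_i'r|$. This maximum tends to $\epsilon$ because $d_n\to0$. Wrong-class columns give at most $\epsilon\cos c+o(1)$, so they are eventually excluded. □

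### 6.4. Proposition 1

*Proof.* Fix $x=a(t)$ with $0<t<1/2$. Its absolute correlations with $e_1,e_2,e_3$ are $1/6,1/2,2/3$. Its correlation with every observation on the curve $a$ is at least $3/4$, and for $0<\xi\le1/20$,

$$|x'f(\xi)|=(4\cos\xi-7\sin\xi)/18\in(1/5,\,2/9).$$

Class 2 spans only the line through $e_1$. The principal angle condition therefore holds with $\cos c=1/5$, and $q\ge0.96$.

*The sample.* With probability tending to 1, the sample contains $e_1,e_2,e_3$, a point of the curve $f$, and points of the curve $a$ on both sides of $x$. We identify repeated copies of a column. Let $\eta$ be the smallest parameter observed on $f$. Let $t_-<t<t_+$ be the neighboring parameters observed on $a$, and write $a_\pm=a(t_\pm)$ and $t_\pm=\bar t\pm\delta$. Then $\delta\le1/4$, and $t\ne\bar t$ almost surely.

Write $\omega(t)=\alpha_-\omega(t_-)+\alpha_+\omega(t_+)$, where $\alpha_\pm>0$, and put $\tau=\alpha_-+\alpha_+-1$. Then

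$$x=\alpha_-a_-+\alpha_+a_++\tau p,\qquad \tau=\frac{\cos(t-\bar t)}{\cos\delta}-1\ge\frac{(t-t_-)(t_+-t)}{3}. \tag{6}$$

The triangle inequality gives $|\alpha_+-\alpha_-|<1$, so $\min\alpha_\pm>\tau/2$.

*The homotopy path.* We use two standard facts [13]. A vector $\beta$ minimizes (2) exactly when $z=(x-\mathcal X\beta)/\lambda$ satisfies $|z'x_i|\le1$ for all $i$, with $z'x_i=\operatorname{sign}\beta(i)$ on the support of $\beta$. The minimizer is unique if the columns with $|z'x_i|=1$ are independent.

For a real parameter $T$, define

$$w=Tp-\sum_{j=1}^3(Tp_j-1)_+e_j,\qquad \kappa=\frac{2(1+p'w)}{\cos^2\delta},$$

$$z=w+\kappa\cos\delta\;\omega(\bar t),\qquad \lambda=\frac{\tau}{T+2\kappa}.$$

Since $a_-+a_+=\cos\delta\;\omega(\bar t)-2p$, equation (6) becomes

$$x-\lambda z=(\alpha_--\lambda\kappa)a_-+(\alpha_+-\lambda\kappa)a_++\lambda\sum_{j=1}^3(Tp_j-1)_+e_j. \tag{7}$$

The function $T+2\kappa$ is strictly increasing and vanishes at $T_*=-4/(3+\cos^2\delta)>-1.1$. On $(T_*,0]$ the product $\lambda\kappa$ decreases from $\infty$ to $\tau/2$, and for $T>0$ it stays below $\tau/2$. Let $T_0\in(T_*,0)$ solve $\lambda\kappa=\min\alpha_\pm$, and let $T_1=9+9\tan(\eta/2)<10$.

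On $[T_0,T_1]$ the parameter $\lambda$ is positive and decreasing, the coefficients in (7) are non-negative, and $0<1+p'w<3$. We check the three kinds of columns on this interval.

1. For an observed $a(\xi)$,
$$z'a(\xi)=1-(1+p'w)\Big(1-\frac{\cos(\xi-\bar t)}{\cos\delta}\Big).$$
This equals 1 at $\xi=t_\pm$. Otherwise $\delta<|\xi-\bar t|\le1/2$, so the last factor is in $(0,1/8)$ and $0<z'a(\xi)<1$.

2. For $j\le3$, we have $z'e_j=\min(Tp_j,1)>-1$. It reaches 1 at $T=3/2,\,2,\,6$ for $j=3,2,1$ respectively.

3. For an observed $f(\xi)$,
$$z'f(\xi)=\tfrac{\cos\xi}{3}(2w_1+2w_2-w_3)+\tfrac{\sin\xi}{3}(-w_1-2w_3+2w_4).$$
If $T\le0$, its absolute value is at most $\|w\|_2<1$. If $0\le T\le6$, then $0\le w_4=w_1\le w_2\le w_3\le\min(1,2w_2)$. The two brackets then lie in $[0,3]$ and $[-2,0]$, so again $|z'f(\xi)|<1$. If $T\ge6$, the expression is $\cos\xi+(T/9-1)\sin\xi$, which is positive and crosses 1 at $T=9+9\tan(\xi/2)$. The first such crossing is at $T_1$, for $\xi=\eta$.

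The columns $a_-,a_+,e_3,e_2,e_1,f(\eta)$ are independent, so (7) gives the unique minimizer of (2) on $[T_0,T_1]$. At $T_0$ it uses only the nearer of $a_\pm$, which is the column most correlated with $x$. Interpolating $(\beta,\lambda)$ linearly from there to $(0,\max_i|x'x_i|)$ preserves the optimality conditions and gives the first segment of the path. The homotopy therefore adds the two neighbors, then $e_3,e_2,e_1$, and then $f(\eta)$, with no deletion.

*The refit.* These six columns form a basis of $\mathbb R^6$. The refit thus gives $x=u+v$ exactly, where $u$ and $v$ are the parts from classes 1 and 2. By (6) it remains to expand $\tau p$ in $e_1,e_2,e_3,f(\eta)$. The fourth coordinate shows that $f(\eta)$ has coefficient $\tau/(4\sin\eta)$, and the first coordinate then gives

$$v=\tau\Big(\frac14-\frac{\cot\eta}{6}\Big)e_1,\qquad \|u\|_2^2-\|v\|_2^2=1-2x'v=1-\frac{\tau(2\cot\eta-3)}{36}.$$

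The probability that an observed parameter on $a$ lies within $n^{-1.1}$ of $t$ is at most $4n^{-0.1}$. The probability that no observed parameter on $f$ is below $n^{-2.5}$ is $\big(1-0.01(20n^{-2.5})^{1/3}\big)^n\to0$. So with probability tending to 1 we have $\tau\ge n^{-2.2}/3$ and $\eta\le n^{-2.5}$, and hence $\|u\|_2<\|v\|_2$.

On this event dominance fails. Also $g(x)=2$, because $\|x-v\|_2=\|u\|_2<\|v\|_2=\|x-u\|_2$. Integrating over $t$ by dominated convergence completes the proof. □
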